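# Delayed Bandits: Do Intermediate Observations Help If the Adversary Sees Them Too?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a $K$-armed bandit in which each action produces one of $S\le K$ intermediate states according to an unknown distribution, and an adaptive adversary assigns losses to the states. Losses arrive with delay $d$, and the learner competes with $N$ experts over $T$ rounds. We show that the value of the states depends on whether the adversary sees them. If it does, the minimax regret is $\sqrt{(K\min\{S,\ln N\}+(S+d)\ln N)T}$ within log factors, so the states are useless whenever $\ln N\le S$. If it sees only the learner's actions, the minimax regret is $\sqrt{(K+(S+d)\ln N)T}$ within log factors, once $T$ exceeds a polynomial in the other parameters. The two rates can differ by a factor of $K^{1/4}$. Our algorithm for the second case keeps some observed states in reserve and uses them to detect attacks on its own estimates.

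## 1. Introduction

An early signal often precedes a delayed outcome, and the decision maker is not always the only one who sees it. A seller's rivals can see its promotions, but may or may not see the customer traffic that each promotion generates. We ask whether such a signal keeps its value when the opponent can observe it too.

Esposito et al. (2023) study early signals through the chain

$$\text{action }A_t\ \xrightarrow{\ \text{no delay}\ }\ \text{state }S_t\ \xrightarrow{\ \text{delay }d\ }\ \text{loss }\ell_t(S_t).$$

For adversarial losses they prove that the states do not improve on the rate $\sqrt{(K+d)T}$, even when the action-state mapping is stochastic. Their adversary is oblivious and their comparator is a fixed action. They leave switching comparators for future work.

We keep the stochastic mapping and the adversarial losses. The comparator is now the best of $N$ experts, which covers switching sequences and contextual policies, and the adversary is adaptive. In this model adaptivity has two meanings. The states are *private* if the adversary sees only past actions, and *public* if it also sees past states. The table gives the minimax rates for long horizons, with $\Lambda=\ln(N+1)$.

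| Intermediate observations | Regret (within log factors) |
|---|---|
| None | $\sqrt{(K+d)\Lambda T}$ |
| Public | $\sqrt{\big(K\min\{S,\Lambda\}+(S+d)\Lambda\big)T}$ |
| Private | $\sqrt{\big(K+(S+d)\Lambda\big)T}$ |

The first row is known, and we prove upper and lower bounds for the other two. For $N=K$, all three reduce to the rate of Esposito et al. For richer comparators they separate. If $S$ and $\Lambda$ are of order $\sqrt K$ and $d\le\sqrt K$, public states leave the regret at $K^{3/4}\sqrt T$, while private states lower it to $\sqrt{KT}$.

An adversary who sees the states can point the losses in the direction of the learner's estimation error. An adversary who sees only actions can try to infer that error from them, so the private rate requires a defense. Ours rests on the fact that a single loss vector can exploit the errors of only about $S$ actions.

**Related work.** Intermediate observations were studied by Mann et al. (2019) and Vernade et al. (2020). The upper bound in the first row appears in Levy et al. (2025). If the mapping is *known*, Exp4 (Auer et al., 2002) replaces $K$ by $S$. Eldowa et al. (2024) refine this dependence, and Baghi (2026) adds delays.

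For an unknown mapping, the upper occupancy bounds of Jin et al. (2020) lead to a $\sqrt{KST}$ term, and our public upper bound is an adaptation of their method. Kulkarni et al. (2026) remove the corresponding $\sqrt S$ factor in adversarial MDPs by resampling from future episodes; see also Schneider and Zimmert (2023) and Li and Tsuchiya (2026). Kulkarni et al. assume oblivious losses and need a slowly changing policy. We have neither, since the advice can change arbitrarily between rounds.

Our estimator is a form of geometric resampling (Neu and Bartók, 2016) that consumes a Poisson process in the manner of soft local times (Popov and Teixeira, 2015). The principle that a holdout stays valid until it first overrules an estimate comes from adaptive data analysis (Dwork et al., 2015; Blum and Hardt, 2015). Our test draws on defensive forecasting (Vovk et al., 2005) and private multiplicative weights (Hardt and Rothblum, 2010). The closest lower bound is that of Jin (2026), who hides an action correlated with the estimation error in linear bandits with adaptive action sets. To our knowledge, the separation between public and private states is new.

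**Paper structure.** Section 2 defines the problem and Section 3 describes the algorithm. Sections 4 and 5 give the upper and lower bounds, and Section 6 lists open questions. Longer proofs are in the appendices.

## 2. Problem definition

There are $K$ actions, $S$ states and $N$ experts, with $2\le S\le K\le N$. Each action $a$ has a fixed distribution $P_a$ over states, known to the adversary but not to the learner. In round $t=1,\dots,T$:

- The adversary chooses $\ell_t\in[0,1]^S$ and advice $\xi_t(i)\in[K]$ for each expert $i$.
- The learner sees the advice, plays $A_t$, and observes a fresh draw $S_t\sim P_{A_t}$.
- The learner receives $\ell_t(S_t)$ at the end of round $t+d$, where $d$ is known.

Shorter delays are covered by waiting. With **private** states, $(\ell_t,\xi_t)$ is a function of $A_1,\dots,A_{t-1}$ and the adversary's random seed. In particular, the adversary does not see the realized losses, which could encode the states. With **public** states, $(\ell_t,\xi_t)$ may also depend on $S_1,\dots,S_{t-1}$.

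Writing $c_t(a)=\langle P_a,\ell_t\rangle$, the regret is

$$R_T=\sum_{t=1}^Tc_t(A_t)-\min_{i\in[N]}\sum_{t=1}^Tc_t(\xi_t(i)).$$

We bound $\mathbb E[R_T]$, with the minimum inside the expectation. Throughout, $L=\lceil4\ln(KT)\rceil$, and $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants.

## 3. Algorithm

Our algorithms maintain distributions $w_t$ over experts, with $w_t$ uniform for $t\le1$. Let

$$p_t(a)=\sum_{i:\xi_t(i)=a}w_{t-d}(i),\qquad \tilde p_t(a)=\sum_{i:\xi_t(i)=a}w_t(i).$$

The learner plays $A_t\sim p_t$. It *processes* round $t$ at the end of round $t+d$, using only data from rounds $1,\dots,t$. Processing yields loss estimates $Y_t\in[0,\infty)^K$ and *flags* $f_t\in\{0,1\}^K$, and sets

$$w_{t+1}(i)\ \propto\ w_t(i)\,\frac{1+f_t(\xi_t(i))}{1+\eta Y_t(\xi_t(i))}.\tag{1}$$

The denominator plays the role of implicit exploration (Neu, 2015). In the analysis we regard round $t$ as processed at time $t$, which does not change any action.

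We now describe `AuditBIO`, our algorithm for private states. Its parameters are

$$\eta=\sqrt{\frac{\Lambda}{(SL+d)T}},\quad H=\big\lceil\sqrt{T/K}\,\big\rceil,\quad \lambda=\frac{\eta H}{800L},\quad \rho=\frac{4\eta}{\lambda},\quad n_0=100LH.$$

Each round is independently a *loss*, *batch* or *tape* round, with probabilities $0.1$, $0.1$ and $0.8$.

**Batches.** The states from the batch rounds of action $a$ fill a batch, whose initial level is $n=n_0$. A batch of level $n$ is complete when it holds $2n$ states. The empirical distributions of its two halves then become the *working estimate* $\hat P_a$ and the *holdout* $\check P_a$. A new *epoch* of $a$ begins in the next round, with tolerance $b_t(a)=H/n$. A batch of level $2n$ is started if $2n\le H^2/L$. Otherwise, further batch states are ignored.

Action $a$ is *pooled* in round $t$ if it has a working estimate and $\max\{p_t(a),\tilde p_t(a)\}\le\eta H$. Otherwise it is *direct*. Let $\mathcal P_t$ be the set of pooled actions, and let $q_t(s)=\sum_{a\in\mathcal P_t}p_t(a)P_a(s)$.

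**Tapes.** Sharing a loss among the pooled actions requires an estimate of $1/q_t(S_t)$. Each action has a tape, which is a sequence of marked points on $(0,\infty)$. In a tape round we append a point with mark $S_t$ to the tape of $A_t$, at an independent $\mathrm{Exp}(1)$ distance after the previous point (or the origin). Each pair $(a,s)$ has a pointer $u(a,s)$, initially $0$.

In a loss round with $A_t\in\mathcal P_t$ and $S_t=s$, we advance the pointers $u(a,s)$, $a\in\mathcal P_t$, simultaneously at speeds $p_t(a)$. We stop when one of them reaches a new point marked $s$ on its tape, or after time $1/\eta$. If $\tau_t$ is the elapsed time, we set

$$\hat\ell_t=10\,\tau_t\,\ell_t(s)\,\mathbf e_s .$$

In all other rounds $\hat\ell_t=0$. Each estimate uses up at most one stored point, so the tapes are written faster than they are read.

**Auditors.** Each epoch of each action $a$ has an auditor, with variables $v(0),\dots,v(N)$ initially equal to $1$. In a round where $a$ is pooled, let $J=\{i:\xi_t(i)=a\}$ and $v(J)=\sum_{i\in J}v(i)$. Let $z_t(a)$ be the projection onto $[-\frac12,\frac12]$ of

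$$x_t(a)=\lambda\big(\langle\hat P_a-\check P_a,\hat\ell_t\rangle-3b_t(a)\big).$$

- If $v(J)>v(0)$, the auditor raises an *alarm*, $I_t(a)=1$. It halves $v(i)$ for $i\in J$ and multiplies $v(0)$ by $3/2$.
- Otherwise $I_t(a)=0$. It subtracts $z_t(a)v(J)$ from $v(0)$, and then multiplies $v(i)$ by $1+z_t(a)$ for $i\in J$.

> **Algorithm 1: `AuditBIO`, processing of round $t$**
>
> 1. Determine $\mathcal P_t$, draw the type of the round, and compute $\hat\ell_t$.
> 2. For pooled $a$, set $X_t(a)=\langle\hat P_a,\hat\ell_t\rangle$ and run its auditor.
> 3. For direct $a$, set $b_t(a)=z_t(a)=I_t(a)=0$. Set $X_t(a)=10\,\ell_t(S_t)/p_t(a)$ if this is a loss round with $A_t=a$, and $X_t(a)=0$ otherwise.
> 4. Set $Y_t(a)=X_t(a)+1-5b_t(a)$. Let $f_t(a)$ be $I_t(a)$ times a fresh $\mathrm{Bernoulli}(\rho)$ variable. Apply (1).
> 5. Reset each flagged action: discard its two estimates, its auditor and its unfinished batch, and start a batch of level $n_0$. Keep its tape and pointers.
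> 6. In a batch or tape round, store $S_t$.

A holdout can affect the play only through a flag, and it is discarded at its first flag.

## 4. Regret Analysis

We start with a bound for the update (1). Consider a filtration in which $\xi_t,\ell_t,w_t$ are $\mathcal F_{t-1}$-measurable and $Y_t,f_t$ are $\mathcal F_t$-measurable. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ and $\bar Y_t=\mathbb E_tY_t$. Let $\psi(x)=\eta x^2/(1+\eta x)$, applied coordinatewise.

**Lemma 4.1.** *Suppose that $\bar Y_t(a)\le2$ for all $t$ and $a$, and let $G=\mathbb E\sum_t\langle\tilde p_t,f_t\rangle$. Then*

$$\mathbb E\Big[\sum_t\langle p_t,\bar Y_t\rangle-\min_i\sum_t\big(\bar Y_t-\tfrac{\ln2}{\eta}f_t\big)(\xi_t(i))\Big]\le\frac{2\Lambda+G}{\eta}+2d(2\eta T+G)+\mathbb E\sum_t\langle p_t,\psi(Y_t)\rangle .$$

The proof is in Appendix B.1. A flag thus refunds about $1/\eta$ to the experts that recommend the flagged action. Our main result shows that a small number of refunds suffices.

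**Theorem 4.2 (Private states).** *There is a universal constant $C$ such that, if $\Lambda\le K$ and $T\ge CK^2(K+S\Lambda)L^4$, then `AuditBIO` with private states satisfies*

$$\mathbb E[R_T]=O\Big(L\sqrt{KT}+\sqrt{(SL+d)\Lambda T}\Big).$$

The proof, in Appendices B.2–B.5, makes no attempt to keep the working estimates secret. It shows that, for every loss vector at once, their errors beyond the tolerances sum to $O(S/H)$ over all actions. The auditors refund these errors, at a rate of $O(\eta S/H)$ flags per round. Relearning a flagged action costs $O(LH)$. Attacks therefore cost $O(\eta SL)$ per round, which is within a factor $L$ of the variance term for a known mapping.

Simpler estimates give the rate for public states (Appendix B.6).

**Theorem 4.3 (Public states).** *For every $T$, there is an algorithm that with public states satisfies*

$$\mathbb E[R_T]=O\Big(\min\Big\{L\sqrt{KST}+\sqrt{(S+d)\Lambda T},\ \sqrt{(K+d)\Lambda T}\Big\}\Big).$$

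This gives the second row of the table. It also gives the third row when $\Lambda>K$, the case that Theorem 4.2 excludes, because then $KS\le S\Lambda$.

## 5. Lower Bounds

In both constructions, time is cut into $\Gamma$ blocks of length $h=\lfloor T/\Gamma\rfloor$, and leftover rounds have zero loss. The experts are the $K^\Gamma\le N$ action sequences that are constant on each block, duplicated if necessary. The bounds therefore also apply to switching regret with $\Gamma-1$ switches.

**Private states.** Here known constructions suffice.

**Theorem 5.1.** *Let $\Gamma=\lfloor\log_KN\rfloor$ and $T\ge(K+d)\Gamma$. For every algorithm there are a mapping and an oblivious adversary such that $\mathbb E[R_T]=\Omega\big(\sqrt{KT}+\sqrt{(S+d)\Gamma T}\big)$.*

*Proof.* The experts include all fixed actions, so Theorem 5.1 of Esposito et al. (2023) gives $\Omega(\sqrt{KT})$ with two states. For the second term, map the actions deterministically onto the states. This yields an $S$-armed bandit with delay $d$. Since $h\ge S+d$, there is a distribution over loss sequences of length $h$ that forces expected regret $\Omega(\sqrt{(S+d)h})$ (Auer et al., 2002; Cesa-Bianchi et al., 2019). Use an independent copy in each block and add the regrets. ∎

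**Public states.** An adversary who sees the states can make the data from earlier blocks useless.

**Theorem 5.2.** *Let $m=\lfloor S/2\rfloor\ge32\ln K$, let $\Gamma$ be an integer with $1\le\Gamma\le\min\{m,K/8,\log_KN\}$, and let $T\ge K\Gamma$. With public states, for every algorithm there are a mapping and an adversary such that $\mathbb E[R_T]\ge\sqrt{K\Gamma T}/256$, even if $d=0$.*

We sketch the construction and give the proof in Appendix C. The distributions $P_a$ are random perturbations of the uniform distribution, too small to be learned coordinate by coordinate. In each block the adversary picks a random target action. It aligns the losses with the part of the target's perturbation that the data have not revealed. Given the past, the loss vector is then exactly uniform and independent of the target, so the learner must search the $K$ actions again.

**Corollary 5.3.** *If $T\ge(K+d)\log_KN$, the public and private rates in the table are lower bounds up to a factor $O(\sqrt{\ln K})$.*

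*Proof.* We have $\lfloor\log_KN\rfloor=\Omega(\Lambda/\ln K)$. Apply Theorem 5.1, and for public states also Theorem 5.2 with the largest admissible $\Gamma$. If the latter does not apply, then $S=O(\ln K)$ and the term $\sqrt{KT}$ suffices. ∎

## 6. Future Work

Theorem 4.2 requires a long horizon, and we do not know the private rate below that threshold. Our bounds hold in expectation, use a uniform bound on the delays, and leave logarithmic gaps. It would also be interesting to find the rate when the adversary sees each state only with some probability.

## References

- Auer, Cesa-Bianchi, Freund, Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Baghi. Pooling and drift in delayed bandits. arXiv:2609.01761, 2026.
- Blum, Hardt. The Ladder: a reliable leaderboard for machine learning competitions. *ICML*, 2015.
- Cesa-Bianchi, Gentile, Mansour. Delay and cooperation in nonstochastic bandits. *JMLR*, 2019.
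- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- Eldowa, Cesa-Bianchi, Metelli, Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.
- Esposito, Masoudian, Qiu, van der Hoeven, Cesa-Bianchi, Seldin. Delayed bandits: when do intermediate observations help? *ICML*, 2023.
- Hardt, Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- Jin, Jin, Luo, Sra, Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*, 2020.
- Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- Kulkarni, Nguyen, Chang, Dai. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214, 2026.
- Levy, Erez, Cohen, Mansour. Regret bounds for adversarial contextual bandits with general function approximation and delayed feedback. arXiv:2510.09127, 2025.
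- Li, Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- Mann et al. Learning from delayed outcomes via proxies with applications to recommender systems. *ICML*, 2019.
- Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- Neu, Bartók. Importance weighting without importance weights. *JMLR*, 2016.
- Popov, Teixeira. Soft local times and decoupling of random interlacements. *JEMS*, 2015.
- Schneider, Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. *NeurIPS*, 2023.
- Vernade, György, Mann. Non-stationary delayed bandits with intermediate observations. *ICML*, 2020.
- Vovk, Takemura, Shafer. Defensive forecasting. *AISTATS*, 2005.

## A. Auxiliary Results

**Lemma A.1.** *(i) If $\mathbb Ee^{U(i)}\le1$ for all $i\in[N]$, then $\mathbb E\max_iU(i)\le\Lambda$.*

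*(ii) For adapted $V_j\in[0,1]$, each of the following holds for all $t$ simultaneously with probability at least $1-e^{-L}$:*

$$\sum_{j\le t}V_j\le2\sum_{j\le t}\mathbb E_jV_j+L,\qquad\sum_{j\le t}V_j\ge0.6\sum_{j\le t}\mathbb E_jV_j-L.$$

*Proof.* Part (i) follows from Jensen's inequality. Part (ii) follows from Ville's inequality and $\mathbb E_je^{\pm V_j}\le\exp((e^{\pm1}-1)\mathbb E_jV_j)$. ∎

Let $\phi_t(a)\in[0,1]$ be the ratio $v(J)/v(0)$ before the update if $a$ is pooled and raises no alarm, and $0$ otherwise. Both $\phi_t(a)$ and $I_t(a)$ are determined before $A_t$ is drawn.

**Lemma A.2.** *Fix an epoch of action $a$. Summing over its rounds, for every expert $i$,*

$$\sum_{t:\xi_t(i)=a}\big(\ln(1+z_t(a))-2I_t(a)\big)\le\Lambda,\tag{2}$$

$$\ln(3/2)\sum_tI_t(a)\le\Lambda+\sum_t\phi_t(a)\big(z_t(a)+z_t(a)^2\big).\tag{3}$$

*Proof.* The auditor's variables stay positive. Their sum is unchanged in a round without an alarm and decreases at an alarm. Hence each is at most $N+1=e^\Lambda$.

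For $i\in J$, the increment of $\ln v(i)$ is $\ln(1+z)$ without an alarm, and $-\ln2\ge\ln(1+z)-2$ with one. This gives (2). The increment of $\ln v(0)$ is $\ln(3/2)$ at an alarm, and otherwise $\ln(1-\phi z)\ge-\phi(z+z^2)$, since $|z|\le\frac12$. This gives (3). ∎

## B. Proofs for the Upper Bounds

### B.1. Proof of Lemma 4.1

Let $y_t=\eta Y_t/(1+\eta Y_t)=\eta(Y_t-\psi(Y_t))$. The multiplier in (1) is $r_t=(1+f_t)(1-y_t)$, and $-y_t\le r_t-1\le f_t-y_t$. Comparing the unnormalized weight of expert $i$ with the total weight gives

$$-\ln N+\sum_t\big(f_t\ln2-\ln(1+\eta Y_t)\big)(\xi_t(i))\le\sum_t\ln\langle\tilde p_t,r_t\rangle\le\sum_t\langle\tilde p_t,f_t-y_t\rangle .$$

Lemma A.1(i) applies to $U(i)=\sum_t(\ln(1+\eta Y_t)-\eta\bar Y_t)(\xi_t(i))$. Therefore

$$\mathbb E\sum_t\langle\tilde p_t,\mathbb E_ty_t\rangle\le2\Lambda+G+\mathbb E\min_i\sum_t(\eta\bar Y_t-f_t\ln2)(\xi_t(i)).$$

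Since $\mathbb E_ty_t\in[0,2\eta]^K$, replacing $\tilde p_t$ by $p_t$ costs at most $\eta\|w_t-w_{t-d}\|_1$ in round $t$. Moreover,

$$\|w_{t+1}-w_t\|_1\le2\langle\tilde p_t,|r_t-1|\rangle\le2\langle\tilde p_t,f_t+y_t\rangle .$$

The total expected cost is thus at most $2\eta d(G+2\eta T)$. Dividing by $\eta$ proves the lemma. ∎

### B.2. The ideal run

Through Appendix B.5 we assume the hypotheses of Theorem 4.2. For $C$ large enough they give $H\ge16000KL^2$, and

$$\lambda\le1,\qquad\eta S\le1,\qquad\rho\Lambda L\le\tfrac15,\qquad n_0\le H^2/L,\qquad b_t(a)\le\tfrac1{100}.$$

There are at most $L$ levels. Fix the adversary's seed and draw the following independently in advance.

- For each action $a$, index $k\le T+1$ and level $n$, an array of $2n$ i.i.d. states from $P_a$. The $k$-th batch of $a$, if its level is $n$, reads from this array. Each action has at most $T^2$ arrays.
- For each action $a$, a unit-rate Poisson process with i.i.d. marks from $P_a$. Successive tape rounds of $a$ reveal its successive points.
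- For each round, the random numbers that generate the action, the type, the flag coins and, in a loss round, the state.

This construction gives the actual run its correct law. In the *ideal run*, the pointers move along the entire Poisson processes, including points not yet revealed.

For the ideal run, let $\mathcal F_0$ contain all the arrays. Let $\mathcal F_t$ add to $\mathcal F_{t-1}$ the action, type and flags of round $t$ and, in a loss round, the state $s$, the time $\tau_t$ and the point marked $s$ that was reached, if any. Because the states are private, $\ell_t$ and $\xi_t$ are $\mathcal F_{t-1}$-measurable.

**Lemma B.1.** *In the ideal run,*

$$\bar\ell_t(s):=\mathbb E_t\hat\ell_t(s)=\ell_t(s)\big(1-e^{-q_t(s)/\eta}\big),\qquad\mathbb E_t\hat\ell_t(s)^2\le10\min\Big\{\frac2{q_t(s)},\frac1\eta\Big\}.\tag{4}$$

*The actual and ideal runs coincide with probability at least $1-1/T$.*

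*Proof.* The points marked $s$ on tape $a$ form a Poisson process of rate $P_a(s)$, and these $KS$ processes are independent. We claim that, given $\mathcal F_t$, their parts beyond the pointers are again independent Poisson processes with the same rates.

Assume this for $t-1$, and condition also on the action, type and state of a loss round $t$. The speeds are then fixed. The counts passed by the moving pointers are independent Poisson processes in the elapsed time, and $\tau_t$ is a bounded stopping time for them. The strong Markov property gives the claim for $t$.

It follows that $\tau_t$ is the minimum of $1/\eta$ and an exponential variable of rate $q=q_t(s)$. Its mean is $(1-e^{-q/\eta})/q$ and its second moment is at most $\min\{2/q^2,1/(q\eta)\}$. A read for state $s$ occurs with probability $q/10$, which gives (4).

Now let $m_t(a)=\sum_{j<t}p_j(a)$. In round $j$, a pointer of $a$ advances by at most $H$, and by at most $p_j(a)/10$ in conditional expectation. Outside an event of probability $K(S+3)e^{-L}\le1/T$, the following hold for all $a,s$ before every round $t$:

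- $u(a,s)\le0.2\,m_t(a)+LH$;
- $a$ has had at most $0.2\,m_t(a)+L$ batch rounds;
- $a$ has had at least $0.48\,m_t(a)-L$ tape rounds;
- for all $k$, the $k$-th point on tape $a$ has position $\theta_k\ge k\ln2-L$.

The first three follow from Lemma A.1(ii). The last is Ville's inequality for the martingale $2^ke^{-\theta_k}$.

A pooled action has had at least $2n_0$ batch rounds, so $m_t(a)\ge900LH$. Its tape has been revealed up to at least $0.33\,m_t(a)-2L$, which exceeds $u(a,s)+H$. Hence no pointer enters an unrevealed part of a tape, and the runs coincide. ∎

The expected regrets of the two runs differ by at most $2$. From now on we analyze the ideal run.

### B.3. Accuracy of the estimates

Let $\hat P_{a,k,n}$ and $\check P_{a,k,n}$ be the empirical distributions of the two halves of an array. Define

$$\Xi=\max_{g\in[0,1]^S}\ \sum_a\max_{k,n}\Big(|\langle\hat P_{a,k,n}-P_a,g\rangle|-\frac Hn\Big)_+ .$$

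**Lemma B.2.** $\mathbb E\,\Xi\le2S/H$.

*Proof.* By convexity the maximum is attained on $\{0,1\}^S$. Fix such a $g$, and let $\Xi_a$ be the term of action $a$. By Hoeffding's lemma and $H^2/n\ge L$,

$$\mathbb Ee^{H\Xi_a}\le1+\sum_{k,n}2e^{H^2/(8n)-H^2/n}\le1+2T^2e^{-7L/8}\le1+\frac1K .$$

The terms $\Xi_a$ are independent, so $\mathbb Ee^{H\Xi}\le2^Se$. Jensen's inequality concludes the proof. ∎

Let $\mathcal E$ be the event that

1. $\|\hat P_{a,k,n}-\check P_{a,k,n}\|_2^2\le8L/n$ for every array, and
2. $|\langle\check P_a-P_a,\bar\ell_t\rangle|\le b_t(a)$ for every $t$ and $a\in\mathcal P_t$.

**Lemma B.3.** $\mathbb P(\mathcal E^c)\le1/(KT)$.

*Proof.* Fix an array. The norm in condition 1 has mean at most $\sqrt{2/n}$, and changing one of the $2n$ samples changes it by at most $\sqrt2/n$. By McDiarmid's inequality, condition 1 fails for this array with probability at most $e^{-L}$.

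For condition 2, consider a modified run with the same randomness, in which the epoch that uses this array never raises a flag. The adversary does not see the states, and the holdout influences the actions only through that epoch's flags. The vectors $\bar\ell_t$ of the modified run, given by the formula in (4), are therefore independent of $\check P_{a,k,n}$. By Hoeffding's inequality, they all satisfy $|\langle\check P_{a,k,n}-P_a,\bar\ell_t\rangle|\le H/n$, except with probability $2Te^{-2L}$.

The ideal and modified runs have the same $\bar\ell_t$ up to and including the round of the epoch's first flag, and that flag ends the epoch. A union bound over the arrays gives $\mathbb P(\mathcal E^c)\le KT^2(e^{-L}+2Te^{-2L})\le1/(KT)$. ∎

Let $\delta_t(a)=\langle\hat P_a-P_a,\bar\ell_t\rangle$ for pooled $a$, and $\delta_t(a)=0$ for direct $a$.

**Lemma B.4.** *For all $t$ and $a$, omitting these arguments,*

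$$\lambda(\delta-5b)\le\mathbb E_t[z-2z^2]+2\cdot\mathbf 1_{\mathcal E^c},\tag{5}$$

$$\mathbb E_t[z+z^2]\le\lambda(\delta-b)_++\mathbf 1_{\mathcal E^c}.\tag{6}$$

*Proof.* For direct actions, and outside $\mathcal E$, both are immediate from $|z|\le\frac12$ and $\lambda\delta\le1$. For a pooled action on $\mathcal E$, condition 2 gives

$$\lambda(\delta-4b)\le\mathbb E_tx\le\lambda(\delta-2b).$$

The vector $\hat\ell_t$ has at most one nonzero entry, so (4) and condition 1 give

$$\mathbb E_tx^2\le2\lambda^2\Big(\frac{80L}{\eta n}+9b^2\Big)=\lambda b\Big(\frac15+18\lambda b\Big)\le\frac25\lambda b .$$

Finally, $|z-x|\le x^2/2$ and $z^2\le x^2$. Hence $z-2z^2\ge x-\frac52x^2$ and $z+z^2\le x+\frac32x^2$, and both claims follow. ∎

### B.4. Number of flags

Let $F$ be the total number of flags, $M$ the total number of epochs, and $Q=K+\mathbb EF$. An action has at most $L$ epochs between resets, so $\mathbb EM\le LQ$.

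**Lemma B.5.** $Q\le3K+40\eta ST/H$.

*Proof.* Sum (3) over all epochs and take expectations. Since $\phi_t(a)$ is $\mathcal F_{t-1}$-measurable, we may apply (6). Also $\sum_a(\delta_t(a)-b_t(a))_+\le\Xi$, because $\bar\ell_t\in[0,1]^S$. Lemmas B.2 and B.3 now give

$$\mathbb EF=\rho\,\mathbb E\sum_{t,a}I_t(a)\le\frac52\rho\Big(\Lambda LQ+\frac{2\lambda ST}H+1\Big)\le\frac Q2+\frac{20\eta ST}H+\frac12 .$$

Add $K$ to both sides and rearrange. ∎

### B.5. Proof of Theorem 4.2

We have $Y_t\ge0$ and $\bar Y_t\le2$, so Lemma 4.1 applies. Only pooled actions are flagged, so $G\le\eta HQ$.

**The comparator.** Fix an expert $i$, and evaluate all quantities of round $t$ at $a=\xi_t(i)$. Since $\bar\ell_t\le\ell_t$, we have $\bar Y_t\le c_t+1+\delta_t-5b_t$. Define

$$U_1(i)=\sum_t\big(\mathbb E_t[z_t-2z_t^2]-\ln(1+z_t)\big),\qquad U_2(i)=\sum_t\Big(\frac{\rho I_t}2-f_t\ln2\Big).$$

Both satisfy the hypothesis of Lemma A.1(i), because $1/(1+z)\le1-z+2z^2$ for $z\ge-\frac12$, and $\mathbb E_t2^{-f_t}=1-\rho I_t/2$. By (5), and by (2) summed over all epochs,

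$$\lambda\sum_t(\delta_t-5b_t)\le M\Lambda+2\sum_tI_t+U_1(i)+2T\mathbf 1_{\mathcal E^c}.$$

Since $2/\lambda=\rho/(2\eta)$, we have $\frac2\lambda\sum_tI_t=\frac1\eta\big(U_2(i)+\ln2\sum_tf_t\big)$. These relations hold for every $i$, including the best expert. Hence

$$\mathbb E\min_i\sum_t\big(\bar Y_t-\tfrac{\ln2}\eta f_t\big)(\xi_t(i))\le\mathbb E\min_i\sum_tc_t(\xi_t(i))+T+\frac\Lambda\eta+\frac{\Lambda LQ+\Lambda+2}\lambda.\tag{7}$$

**The learner.** Let $e_t=\langle p_t,b_t\rangle$. Pooled actions have $p_t(a)\le\eta H$, so for every $g\in[0,1]^S$,

$$\sum_{a\in\mathcal P_t}p_t(a)\,|\langle\hat P_a-P_a,g\rangle|\le e_t+\eta H\Xi.\tag{8}$$

By (4), $\langle q_t,\ell_t-\bar\ell_t\rangle\le\sum_sq_t(s)e^{-q_t(s)/\eta}\le\eta S$. Direct actions with $p_t(a)>0$ have $\mathbb E_tX_t(a)=c_t(a)$. Using (8) with $g=\bar\ell_t$, we get

$$\langle p_t,\bar Y_t\rangle\ge\langle p_t,c_t\rangle+1-\eta S-6e_t-\eta H\Xi.\tag{9}$$

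**The second-order term.** The function $\psi$ is increasing, so $\psi(Y)\le\psi(X+1)\le2\psi(X)+2\eta$. Also $\psi(X)\le\min\{X,\eta X^2\}$.

Let $g(s)=\min\{1,\eta/q_t(s)\}$. For pooled $a$, (4) gives $\eta\,\mathbb E_tX_t(a)^2\le20\langle\hat P_a,g\rangle$. By (8) and $\langle q_t,g\rangle\le\eta S$, the $p_t$-weighted sum of these terms is at most $20(\eta S+e_t+\eta H\Xi)$.

For direct $a$, we have $p_t(a)\mathbb E_t\psi(X_t(a))\le\min\{p_t(a),10\eta\}$. At most $2/(\eta H)$ direct actions have a working estimate. Let $\pi_t$ be the $p_t$-mass of the actions without one. Then

$$\mathbb E_t\langle p_t,\psi(Y_t)\rangle\le2\eta+40(\eta S+e_t+\eta H\Xi)+\frac{40}H+2\pi_t.\tag{10}$$

**The cost of learning the mapping.** Round $t$ is a batch round of $a$ with conditional probability $p_t(a)/10$. After the start or a reset, an action obtains a working estimate within $2n_0$ of its batch rounds. Thus

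$$\mathbb E\sum_t\pi_t\le20n_0Q=2000LHQ.$$

An epoch whose level $n$ is not the highest contains at most $4n$ batch rounds of its action, and its tolerance is $H/n$. At the highest level the tolerance is at most $2L/H$. Thus

$$\mathbb E\sum_te_t\le40LHQ+2LT/H.$$

**Conclusion.** Substitute (7), (9), (10) and the last two bounds into Lemma 4.1, and use Lemma B.2. This gives

$$\mathbb E[R_T]=O\Big(\frac\Lambda\eta+\eta(S+d)T+\frac{LT}H+LHQ+\eta dHQ+\frac{\Lambda LQ}\lambda\Big).$$

By Lemma B.5, $HQ=O(\sqrt{KT}+\eta ST)$, which is also $O(T)$. The last term satisfies

$$\frac{\Lambda LQ}\lambda=O\Big(\frac\Lambda\eta\cdot\frac{KL^2}H+KS\Lambda L^2\Big)=O\Big(\frac\Lambda\eta+\sqrt{S\Lambda T}\Big)$$

by the assumption on $T$. Therefore

$$\mathbb E[R_T]=O\big(\Lambda/\eta+\eta(SL+d)T+L\sqrt{KT}+\sqrt{S\Lambda T}\big),$$

and the choice of $\eta$ proves the theorem. ∎

### B.6. Proof of Theorem 4.3

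Use (1) with $f_t=0$, and let the filtration contain the whole history. The usual estimate $Y_t(a)=\mathbf 1\{A_t=a\}\ell_t(S_t)/p_t(a)$ is unbiased on recommended actions and has $\mathbb E_t\langle p_t,\psi(Y_t)\rangle\le\eta K$. Lemma 4.1 with $\eta=\sqrt{\Lambda/((K+d)T)}$ gives the second bound.

For the first bound, let $\hat P_a$ be the empirical distribution of all $n_t(a)$ earlier states of $a$, taken uniform if there are none. Put

$$r_a=\sqrt{\frac L{\max\{1,n_t(a)\}}},\qquad P_a^\pm(s)=\Big(\sqrt{\hat P_a(s)}\pm r_a\Big)_+^2,\qquad q^\pm=\sum_ap_t(a)P_a^\pm,$$

and use $Y_t(a)=P_a^-(S_t)\ell_t(S_t)/q^+(S_t)$.

The Chernoff bound and $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$ show that $P_a^-\le P_a\le P_a^+$ throughout, except with probability $2KSTe^{-L}\le1/T$. For the analysis, replace $P^\pm$ by $P$ in any round where this fails. This changes the expected regret by at most $2$.

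Let $q=\sum_ap_t(a)P_a$ and $\nu_t=S\sum_ap_t(a)r_a^2$. Then $\bar Y_t\le c_t$, and

$$\mathbb E_t\langle p_t,\psi(Y_t)\rangle\le\eta\sum_{s:q(s)>0}\frac{q(s)q^-(s)}{q^+(s)^2}\le\eta S.$$

Since $P_a^+(s)-P_a^-(s)\le4r_a\sqrt{\hat P_a(s)}+r_a^2$, the Cauchy–Schwarz inequality gives

$$\langle p_t,c_t-\bar Y_t\rangle\le\min\{1,\|q^+-q^-\|_1\}\le\min\{1,4\sqrt{\nu_t}+\nu_t\}\le5\sqrt{\nu_t}.$$

Finally, $\mathbb E\sum_t\nu_t\le SLK(2+\ln T)\le KSL^2$, so $\mathbb E\sum_t\sqrt{\nu_t}\le L\sqrt{KST}$. Lemma 4.1 with $\eta=\sqrt{\Lambda/((S+d)T)}$ gives the first bound. The learner runs whichever algorithm has the smaller bound. ∎

## C. Proof of the Lower Bound for Public States

We prove Theorem 5.2. It suffices to treat $d=0$.

**The instance.** Let $\varepsilon=\frac1{16}\sqrt{K\Gamma/T}\le\frac1{16}$, and use the states $(j,\sigma)\in[m]\times\{\pm1\}$. Draw independent uniform signs $\omega_{a,j}$, and set

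$$P_a(j,\sigma)=\frac{1+\varepsilon\sigma\omega_{a,j}}{2m}.$$

Within a block the loss is $\ell(j,\sigma)=(1-\sigma\zeta_j)/2$, for a vector $\zeta\in\{\pm1\}^m$ chosen at the start of the block. Hence

$$c(a)=\tfrac12-\tfrac\varepsilon2g_a,\qquad g_a=\langle\omega_a,\zeta\rangle/m .$$

At the start of a block, the adversary draws a uniform *target* action $a^*$. Let $n_{a,j}$ be the number of earlier rounds in which $a$ produced a state $(j,\cdot)$, and let $D_{a,j}$ be the sum of the signs $\sigma$ in those rounds. Define $\mu_{a,j}=\omega_{a,j}$ if $a$ was the target of an earlier block, and $\mu_{a,j}=\tanh(D_{a,j}\operatorname{artanh}\varepsilon)$ otherwise. The adversary can compute $\mu$ because the states are public.

It obtains $\zeta$ from $\omega_{a^*}$ by independent flips. Coordinate $j$ is flipped with probability $|\mu_{a^*,j}|/(1+|\mu_{a^*,j}|)$ if $\omega_{a^*,j}\mu_{a^*,j}>0$, and is kept otherwise.

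**The posterior.** Fix a block. Let $\mathcal H$ consist of the learner's seed, all earlier actions and states, the earlier vectors $\zeta$, and the earlier targets together with their rows of $\omega$.

The likelihood of the states factorizes over the pairs $(a,j)$. The likelihood of each earlier $\zeta$ depends on $\omega$ only through rows included in $\mathcal H$. Hence, given $\mathcal H$, the signs $\omega_{a,j}$ are independent with means $\mu_{a,j}$.

Given $(\mathcal H,a^*)$, the flipping rule makes $\zeta$ uniform on $\{\pm1\}^m$ and independent of $(\omega_a)_{a\ne a^*}$. It flips coordinate $j$ with overall probability $|\mu_{a^*,j}|/2$.

**The target is good.** Given $\omega$, the process $D_{a,j}-\varepsilon\omega_{a,j}n_{a,j}$ is a martingale, and its second moment is at most the expectation of $n_{a,j}$. Therefore

$$\mathbb E\,|\tanh(D_{a,j}\operatorname{artanh}\varepsilon)|\le2\varepsilon\,\mathbb E|D_{a,j}|\le2\varepsilon\sqrt{\mathbb En_{a,j}}+2\varepsilon^2\,\mathbb En_{a,j}.$$

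We have $\sum_{a,j}n_{a,j}\le T$ and $\varepsilon^2T/(Km)\le1/256$, so the average of the right side over $(a,j)$ is at most $0.14$. Earlier targets make up at most $1/8$ of the actions. Thus

$$\mathbb Eg_{a^*}=1-\frac1{Km}\sum_{a,j}\mathbb E|\mu_{a,j}|\ge1-\tfrac18-0.14.\tag{11}$$

**The other actions are not.** Given $\mathcal H$, $a^*$ and the other rows of $\omega$, each $g_a$ with $a\neq a^*$ is an average of $m$ independent uniform signs. The sub-Gaussian maximal inequality gives

$$\mathbb E\max_{a\ne a^*}(g_a)_+\le\sqrt{2\ln K/m}\le\tfrac14.\tag{12}$$

**The learner rarely plays the target.** Condition on $(\mathcal H,\zeta)$. The target is still uniform. Let $\mathbb Q_a$ be the law of the block's actions and states given $a^*=a$. Let $\mathbb Q_0$ be their law when all of $\omega$ is drawn from its posterior given $\mathcal H$, with the same $\zeta$. The two laws of $\omega$ can be coupled so that they differ only in row $a$.

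Any two possible values of $P_a$ have relative entropy at most $\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2$. Let $T_a$ be the number of plays of $a$ in the block. Joint convexity and the chain rule give $\mathrm{KL}(\mathbb Q_0\|\mathbb Q_a)\le3\varepsilon^2\,\mathbb E_{\mathbb Q_0}T_a$. By Pinsker's inequality, Jensen's inequality and $\sum_aT_a=h$,

$$\frac1K\sum_a\mathbb E_{\mathbb Q_a}T_a\le h\Big(\frac1K+\varepsilon\sqrt{\frac{3h}{2K}}\Big)\le h\big(\tfrac18+0.08\big).\tag{13}$$

**Conclusion.** The regret against the target within the block is at least

$$\frac\varepsilon2\Big(hg_{a^*}-T_{a^*}-h\max_{a\ne a^*}(g_a)_+\Big).$$

By (11)–(13), its expectation is at least $\varepsilon h/8$. The sequence of targets is one of the experts, and $\Gamma h\ge T/2$. Hence

$$\mathbb E[R_T]\ge\frac{\varepsilon T}{16}=\frac{\sqrt{K\Gamma T}}{256}.$$

This bound holds on average over $\omega$, so it holds for some fixed mapping. ∎
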